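\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eu}{\mathcal{E}_{\mathrm{unc}}}
\newcommand{\Ep}{\mathcal{E}_{\mathrm{pool}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\nm}[1]{(\textit{\textbf{#1}})}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Uncoupled Saddle Point Tracking with Decision-Dependent Data:\\ A Nearly Sharp Dimension Threshold in Adaptive Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

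\begin{document}
\maketitle

\begin{abstract}
The online primal-dual algorithm tracks the equilibria of a strongly-convex-strongly-concave problem with decision-dependent data to within $O(\kappa^2\Delta)$, where $\kappa$ is a condition number and $\Delta$ bounds the drift. We ask how far this can be improved by algorithms that are, like it, uncoupled: in each round, each player sees one value of its own partial gradient and nothing else. The players may share a secret random seed, the objective may be chosen after the current decisions, and the smoothness constant is at least twice the strong convexity constant. The answer depends on the number $n$ of variables per player. If $n\geq C\log\kappa$, every uncoupled algorithm has error $\Omega(\kappa^2\Delta)$, even on quadratic problems. If $n=o(\log\kappa/\log\log\kappa)$ and there are no constraints, the optimal error is $\kappa^{1+o(1)}\Delta$. It is attained by a computationally expensive algorithm in which the players signal through each other's gradients. Unconstrained players who pool their gradients achieve the latter bound for all $n=\kappa^{o(1)}$, so the lower bound is due to uncoupling.
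\end{abstract}

\section{Introduction}

When decisions alter the data on which they are evaluated, a natural goal is to find a decision that is optimal for the distribution it induces. If the problem also changes with time, this decision has to be tracked. Wood and Dall'Anese \cite{WD} study this task for
\begin{equation}\label{eq:problem}
\min_{x\in\mathcal X_t}\max_{y\in\mathcal Y_t}\ \underset{w\sim D_t(x,y)}{\EX}[f_t(x,y,w)],\qquad \mathcal X_t\subseteq\real^n,\quad \mathcal Y_t\subseteq\real^m,
\end{equation}
where $f_t$ is $\gamma$-strongly-convex-strongly-concave and $L$-smooth, and the distributional map $D_t$ is $\varepsilon$-Lipschitz. Suppose that the equilibrium points move by at most $\Delta$ per round. With the best step size, their Theorem 3.2 bounds the asymptotic error of the primal-dual algorithm by
\begin{equation}\label{eq:kappa}
2\kappa^2\Delta,\qquad\text{where}\qquad \kappa:=\frac{(1+\varepsilon)L}{\gamma-\varepsilon L}.
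\end{equation}

The motivating example in \cite{WD} is a market in which two providers of electric vehicle charging set prices in $n$ regions. There the algorithm has a property that is as useful as its error bound. Each provider updates its prices from its own partial gradient, and needs neither the prices nor the gradient of its competitor. We call algorithms with this property \emph{uncoupled}.

On a fixed problem, the uncoupled extragradient method reduces the iteration complexity from order $\kappa^2$ to order $\kappa$ \cite{MOP}, and in low dimension one can also use cutting planes. It is therefore natural to ask whether an uncoupled algorithm can remove the square in \eqref{eq:kappa}. We show that, in the worst case, the answer changes when the dimension is about $\log\kappa$.

\subsection{Related Work}

\textbf{Decision-Dependent Data and Tracking.} Equilibrium points extend the performatively stable points of \cite{PZMH} to saddle point problems \cite{WD0}. Upper bounds for tracking in strongly monotone games from individual gradients appear in \cite{DMSV,YZZ}. Hadiji, Sachs and Guzm\'an \cite{HSG} bound the error of contractive algorithms, and show that some contractive algorithm attains their bound. For minimization, Madden, Becker and Dall'Anese \cite{MBD} prove a lower bound of order $\sqrt\kappa\,\Delta$ for gradient-span methods in infinite dimension.

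\textbf{Oracle Lower Bounds.} The closest lower bound that we know is due to Guille-Escuret et al.\ \cite{GGIM}. They assume only the two inequalities \eqref{eq:onepoint} below, with a fixed solution, and show that the contraction factor $\sqrt{1-\kappa^{-2}}$ is optimal among first-order methods. As in their work, we use the fact that each gradient can be interpolated separately. Their adversary spends one dimension per round, and so needs $\kappa^2$ dimensions to last $\kappa^2$ rounds. Against uncoupled players ours needs $O(\log\kappa)$. Our construction was suggested by joint mixability \cite{WW}: three centered normal variables can be coupled to sum to zero when their standard deviations satisfy the triangle inequality.

\textbf{Uncoupled Dynamics.} Impossibility results for uncoupled dynamics go back to \cite{HM}. Recent lower bounds cover bandit feedback in matrix games \cite{FMKVP} and distributed gradient-span methods on a fixed saddle function \cite{LRS}. In a fixed game, players can encode messages in their actions, as noted in \cite{DDK}; multi-player bandit algorithms use a similar device \cite{BP}. In our setting the objective changes in every round, so the environment can distort or erase such messages. We protect them with random keys, an idea from coding for arbitrarily varying channels \cite{BBT}.

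\textbf{Online Cutting Planes.} A single learner can localize a point from adversarial separating hyperplanes with regret polynomial in the dimension \cite{GGKMPS,Cai,Gupta}. Our bound for pooled gradients is in that spirit. It serves as a benchmark and as a subroutine, and we do not claim that it is sharp. Our use of Carath\'eodory's theorem to tolerate invalid cuts follows an idea from corruption-robust contextual search \cite{KLPS}.

\subsection{Contributions}

All results are for $L\geq2\gamma$, for players with a shared secret seed, and for environments that may choose the problem after seeing the current decisions. Write $d=n+m$.

\noindent\emph{(c1) A Tight Lower Bound.} If $\min\{n,m\}\geq4096\log\kappa$, then \eqref{eq:kappa} is optimal up to an absolute constant among all uncoupled algorithms, with no restriction on memory or computation. This holds for every $\varepsilon<\gamma/L$, so the factor $(\gamma-\varepsilon L)^{-2}$ is also necessary. Against a deterministic algorithm, the hard sequence of problems can be fixed in advance.

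\noindent\emph{(c2) A Better Algorithm in Low Dimension.} For unconstrained problems we construct an uncoupled algorithm with error $\kappa\Delta\exp(O(\sqrt{d\log d\,\log\kappa}))$. Its main step is a way of sending a message that the environment can erase only by letting both players locate the equilibrium.

\noindent\emph{(c3) The Threshold.} Uncoupled algorithms have error $\Omega(\kappa\Delta)$ in every dimension. Hence, for unconstrained problems with $n=m$, the optimal exponent of $\kappa$ passes from $1$ to $2$ at $n\approx\log\kappa$, up to a factor $\log\log\kappa$.

\section{Uncoupled Tracking}

We first fix the information available to the players and to the environment. Logarithms are natural, and $c,C>0$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\subsection{Theoretical Framework}

Write $z=(x,y)$. We fix $\gamma,\Delta>0$, $L\geq2\gamma$ and $0\leq\varepsilon<\gamma/L$, and set $\mu=\gamma-\varepsilon L$ and $\hat L=(1+\varepsilon)L$. Then $\kappa=\hat L/\mu$ satisfies $2\leq L/\mu\leq\kappa\leq2L/\mu$. The following collects Assumptions 1--3 of \cite{WD}.

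\begin{assumption}\label{as:reg}\nm{Regularity}
For each $w$, the function $f_t(\cdot,\cdot,w)$ is continuously differentiable and $\gamma$-strongly-convex-strongly-concave. The map $(\nabla_xf_t,-\nabla_yf_t)$ is $L$-Lipschitz in $z$ and in $w$. The map $D_t$ is $\varepsilon$-Lipschitz for the Wasserstein-1 distance. \hfill$\Box$
\end{assumption}

Under this assumption, the gradient map
\[
G_t(z)=(G_t^x(z),G_t^y(z)):=\underset{w\sim D_t(z)}{\EX}\big(\nabla_xf_t(z,w),-\nabla_yf_t(z,w)\big)
\]
is $\mu$-strongly monotone and $\hat L$-Lipschitz \cite[Lemma 2.3]{WD}. We work without constraints, so the equilibrium point $\bar z_t$ is the unique zero of $G_t$, and
\begin{equation}\label{eq:onepoint}
\ip{G_t(z)}{z-\bar z_t}\geq\mu\norm{z-\bar z_t}^2,\qquad \norm{G_t(z)}\leq\hat L\norm{z-\bar z_t}.
\end{equation}
Dropping the constraints restricts only our upper bounds. In the lower bounds all equilibria have norm at most $\kappa^2\Delta$, so these bounds hold for any compact convex constraint sets whose product contains the ball of that radius about the origin.

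\begin{definition}\nm{Environments and Algorithms}
An \emph{environment} fixes a point $\bar z_0$. In round $t\geq1$ it sees the decisions $z_1,\dots,z_t$ and chooses, possibly at random, a pair $(f_t,D_t)$ that satisfies Assumption \ref{as:reg} and $\norm{\bar z_t-\bar z_{t-1}}\leq\Delta$. The players know $n,m,\gamma,L,\varepsilon,\Delta$ and share a random seed that the environment does not see.

An algorithm is \emph{uncoupled} if $x_t$ is a function of the seed and $(G_s^x(z_s))_{s<t}$, and $y_t$ is a function of the seed and $(G_s^y(z_s))_{s<t}$. It is \emph{pooled} if $z_t$ is a function of the seed and $(G_s(z_s))_{s<t}$. We write $\Eu$ and $\Ep$ for the value of
\[
\inf_{\text{algorithm}}\ \sup_{\text{environment}}\ \limsup_{t\to\infty}\ \EX\norm{z_t-\bar z_t}
\]
over the two classes. \hfill$\Box$
\end{definition}

Let $\eta=\mu/\hat L^2$ and $\alpha=\sqrt{1-\kappa^{-2}}$. Expanding the square and using \eqref{eq:onepoint} gives
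\begin{equation}\label{eq:contract}
\norm{z-\eta G_t(z)-\bar z_t}\leq\alpha\norm{z-\bar z_t},\qquad (1-\alpha)^{-1}\leq2\kappa^2.
\end{equation}
Thus the primal-dual update $z_{t+1}=z_t-\eta G_t(z_t)$ has the guarantee \eqref{eq:kappa} in every environment, and $\Eu\leq2\kappa^2\Delta$.

\begin{theorem}\label{thm:main}\nm{Dimension Threshold}
In the setting above, let $n=m$ and $\kappa\to\infty$.
\begin{enumerate}
\item If $n\geq4096\log\kappa$, then $\Eu=\Theta(\kappa^2\Delta)$.
\item If $n=o(\log\kappa/\log\log\kappa)$, then $\Eu=\kappa^{1+o(1)}\Delta$.
\item If $n=\kappa^{o(1)}$, then $\Ep\leq\kappa^{1+o(1)}\Delta$. \hfill$\Box$
\end{enumerate}
\end{theorem}

This follows directly from $\Eu\leq2\kappa^2\Delta$ and Theorems \ref{thm:lower} and \ref{thm:upper}.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}\nm{Limits of Uncoupled Tracking}
In the setting of Section 2, for all $n,m\geq1$,
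\[
\Eu\geq\frac{\kappa\Delta}{8}\qquad\text{and}\qquad \Eu\geq c\,\Delta\min\big\{\kappa^2,\ e^{\min\{n,m\}/2048}\big\}.
\]
Both bounds hold with quadratic objectives and a known, time-invariant distributional map. For each deterministic uncoupled algorithm, each bound holds for $\limsup_t\norm{z_t-\bar z_t}$ on some fixed sequence of problems. \hfill$\Box$
\end{theorem}

The idea of the second bound is that strong monotonicity constrains only the sum of the two players' inner products in \eqref{eq:onepoint}. We give each player Gaussian noise, coupled so that it cancels in this sum. The difficulty is that the variance of a player's inner product would ordinarily depend on its distance to the equilibrium. Matching the variances would then reveal this distance to the other player, and would let the two exchange messages. Lemma \ref{lem:equi} removes the dependence.

The hard problems have the following form. Let $D(z)$ be the point mass at $\varepsilon z$, and write $w=(w_1,w_2)$. Given $\bar z$, a scalar $\lambda\geq0$ and a matrix $B$ with $\lambda+\norm B\leq L/2$, put
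\begin{equation}\label{eq:instance}
f(x,y,w)=\frac{\gamma+\lambda}{2}\big(\norm{e_x}^2-\norm{e_y}^2\big)+\ip{e_x}{Be_y}-L\ip{w_1-\varepsilon\bar x}{x}+L\ip{w_2-\varepsilon\bar y}{y},
\end{equation}
where $e=(e_x,e_y)=z-\bar z$. Assumption \ref{as:reg} holds because $\gamma\leq L/2$. The gradient map is
\[
G(z)=(\mu+\lambda)e+(Be_y,-B^\top e_x),
\]
so the equilibrium is $\bar z$. We call the problem \emph{separable} if $\lambda=0$ and $B=0$. Sampled and exact gradients coincide here, so the theorem also applies to the drift term of the stochastic bound in \cite[Theorem 3.3]{WD}.

We need two lemmas.

\begin{lemma}\label{lem:real}\nm{Realizing a Reply}
Let $e=z-\bar z$ have $e_x,e_y\neq0$. Suppose that $v=(v_x,v_y)$ satisfies
\[
\ip ve\geq0,\qquad \norm{v_x}\leq\tfrac L8\norm{e_y},\qquad \norm{v_y}\leq\tfrac L8\norm{e_x}.
\]
Then some problem \eqref{eq:instance} with equilibrium $\bar z$ has $G(z)=\mu e+v$. \hfill$\Box$
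\end{lemma}

\begin{proof}
Decompose $v_x=\lambda_xe_x+v_x^\perp$ and $v_y=\lambda_ye_y+v_y^\perp$ orthogonally, and set
\[
\lambda=\frac{\ip ve}{\norm e^2}=\frac{\lambda_x\norm{e_x}^2+\lambda_y\norm{e_y}^2}{\norm e^2},\qquad
B=\frac{v_x^\perp e_y^\top}{\norm{e_y}^2}-\frac{e_x(v_y^\perp)^\top}{\norm{e_x}^2}+(\lambda_x-\lambda_y)\frac{e_xe_y^\top}{\norm e^2}.
\]
Then $Be_y=v_x-\lambda e_x$ and $-B^\top e_x=v_y-\lambda e_y$. Since $\norm v\leq\frac L8\norm e$, we have $0\leq\lambda\leq L/8$. Each of the first two terms of $B$ has norm at most $L/8$. The third has norm at most $(\norm{v_x}\norm{e_y}+\norm{v_y}\norm{e_x})/\norm e^2\leq L/8$.
\end{proof}

Let $\omega_1,\omega_2,\omega_3\in\real^2$ be unit vectors at mutual angles $2\pi/3$, and let
\[
V=k^{-1/2}\{\omega_1,\omega_2,\omega_3\}^k\subset\real^{2k}.
\]
This is a set of $3^k$ unit vectors. From any point near the origin, all of them are equally far in a suitable Euclidean seminorm.

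\begin{lemma}\label{lem:equi}\nm{Equidistance}
For each $x\in\real^{2k}$ with $\norm x\leq1/8$ there is a square matrix $A(x)$ such that $\norm{A(x)}\leq3$ and $\norm{A(x)(x-\xi)}=1$ for all $\xi\in V$. \hfill$\Box$
\end{lemma}

\begin{proof}
Let $v\in\real^2$ have $\norm v\leq1/4$. The numbers $b_j=(1+2\ip v{\omega_j})/3$ lie in $[1/6,1/2]$ and sum to $1$. They are therefore the side lengths of a possibly degenerate triangle, so there are unit vectors $u_j\in\real^2$ with $\sum_jb_ju_j=0$. Put $A_v=\frac23\sum_ju_j\omega_j^\top$, so that $\norm{A_v}\leq2$. We have $\frac23\ip{\omega_j}{\omega_i-v}=\mathbf 1\{i=j\}-b_j$. Hence $A_v(\omega_i-v)=u_i$ is a unit vector for $i=1,2,3$.

Now split $x$ into blocks $x_{(1)},\dots,x_{(k)}\in\real^2$, and let $\mathcal I=\{i:\sqrt k\norm{x_{(i)}}\leq1/4\}$. Since $\norm x^2\leq1/64$, we have $|\mathcal I|\geq3k/4$. Let $A(x)$ be block diagonal, with block $\sqrt{k/|\mathcal I|}\,A_{\sqrt kx_{(i)}}$ for $i\in\mathcal I$ and zero blocks elsewhere. Each $i\in\mathcal I$ contributes $1/|\mathcal I|$ to $\norm{A(x)(x-\xi)}^2$, and $\norm{A(x)}\leq4/\sqrt3$.
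\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
On coordinates that a construction does not use, we add a separable problem with equilibrium $0$. The reply on these coordinates is $\mu$ times the player's own decision, and carries no information.

\emph{The linear bound.} Use one coordinate per player. Fix $\bar y\in\{\pm L\Delta/(4\mu)\}$ and $\bar x_0=0$. In round $t$, let $\bar x_t$ be a point of $\{\pm\Delta/2\}$ farthest from $x_t$, and take $\lambda=0$ and $B=-\mu\bar y/(x_t-\bar x_t)$. Then $|B|\leq L/2$ and $G_t^y(z_t)=\mu y_t$. So $y_t$ is the same function of the seed for both signs of $\bar y$. For one of the signs, $\limsup_t\EX|y_t-\bar y|\geq L\Delta/(4\mu)\geq\kappa\Delta/8$.

For the second bound, use $2k$ coordinates per player, where $k=\lfloor\min\{n,m\}/2\rfloor$, and set
\[
T=\big\lfloor\min\{2^{-40}\kappa^2,\ 2^{-6}e^{k/1024}\}\big\rfloor.
\]
If $T=0$, the minimum in the theorem is at most an absolute constant, and the linear bound suffices. So assume $T\geq1$, which forces $\kappa\geq2^{20}$. Define
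\[
\delta=\frac{8\mu}{L}\leq\frac{16}{\kappa}\leq10^{-3},\qquad \sigma=\frac1{1000\sqrt k},\qquad s=\frac{2\delta}{\sigma}.
\]
Then $s^2\leq2^{30}k/\kappa^2$, so $Ts^2\leq k/1024$.

\emph{Step 1: the replies.} Start from $\bar z_0=0$ and divide time into cycles of $2T$ rounds. We describe one cycle, conditionally on the seed and on all earlier cycles. Draw $\xi,\xi'$ independently and uniformly from $V$. In rounds $t=1,\dots,T$ of the cycle the equilibrium is $r_t(\xi,\xi')$, where $r_t=t\Delta/\sqrt2$. In the remaining rounds it retraces this path to $0$, and the problems are separable.

For $x,\chi\in\real^{2k}$ let
\[
\Phi(x,\chi)=\begin{cases}\sigma A(x)^\top\chi,&\norm x\leq1/8,\\ x/(2\norm x),&\norm x>1/8.\end{cases}
\]
Let $U(x,\xi)=A(x)(x-\xi)$ in the first case, and let it be a fixed unit vector in the second. By Lemma \ref{lem:equi}, it is always a unit vector.

In round $t\leq T$, abbreviate $x=x_t/r_t$, $y=y_t/r_t$, $U=U(x,\xi)$ and $U'=U(y,\xi')$. Draw independent standard normal $\zeta\in\real$ and $W,W'\in\real^{2k}$, and set
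\[
\chi_t=(s+\zeta)U+(I-UU^\top)W,\qquad \chi_t'=(s-\zeta)U'+(I-U'U'^\top)W'.
\]
Given the past and $\xi,\xi'$, these vectors have laws $N(sU,I)$ and $N(sU',I)$. They also satisfy
\begin{equation}\label{eq:cancel}
\ip{\chi_t}{U}+\ip{\chi_t'}{U'}=2s.
\end{equation}
The intended reply is
\begin{equation}\label{eq:reply}
G_t(z_t)=\mu z_t+\tfrac L8r_t\big(\Phi(x,\chi_t),\Phi(y,\chi_t')\big).
\end{equation}
Call the round \emph{good} for the $x$-player if $\norm{\chi_t}\leq3\sqrt k$ and $\ip x\xi\leq\norm x/16$, and define goodness for the $y$-player in the same way. The environment gives the reply \eqref{eq:reply} as long as all rounds so far, including the current one, are good for both players. Otherwise it uses separable problems for the rest of the cycle.

\emph{Step 2: good replies can be realized.} We apply Lemma \ref{lem:real} with
\[
e=r_t(x-\xi,\,y-\xi'),\qquad v=\tfrac L8r_t\big(\Phi(x,\chi_t)+\delta\xi,\ \Phi(y,\chi_t')+\delta\xi'\big).
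\]
In a good round,
\begin{equation}\label{eq:far}
\norm{x-\xi}^2\geq\norm x^2-\norm x/8+1\geq255/256.
\end{equation}
Moreover, $\norm{\Phi(x,\chi_t)}$ is at most $0.009$ if $\norm x\leq1/8$, and equals $1/2$ otherwise. The same statements hold for $y$, so the two norm conditions of the lemma are met.

It remains to show that $P_x+P_y\geq0$, where $P_x=\ip{\Phi(x,\chi_t)+\delta\xi}{x-\xi}$ and $P_y$ is defined likewise. If $\norm x>1/8$, then $\norm{x-\xi}\leq9\norm x$, so
\[
P_x\geq\tfrac12\big(\norm x-\tfrac1{16}\big)-9\delta\norm x\geq\big(\tfrac14-9\delta\big)\norm x\geq0.03.
\]
If $\norm x\leq1/8$, then $\norm{x-\xi}\leq9/8$, so
\[
P_x\geq-0.012\qquad\text{and}\qquad P_x\geq\sigma\ip{\chi_t}U-2\delta.
\]
Thus $P_x+P_y>0$ if either of $x,y$ has norm above $1/8$. If neither does, \eqref{eq:cancel} gives $P_x+P_y\geq2\sigma s-4\delta=0$.

\emph{Step 3: with probability at least $1/2$, all rounds are good.} Consider the process in which \eqref{eq:reply} is returned in all $T$ rounds. It agrees with the actual process until the first round that is not good, so it suffices to analyze it.

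In this process $x_t$ is a function of $\chi_1,\dots,\chi_{t-1}$, because the algorithm is uncoupled. Hence, under the law $\mathbb P$ of $(\xi,\chi_1,\dots,\chi_T)$, the vector $\chi_t$ is conditionally $N(sU,I)$ for a unit vector $U$ determined by $\xi,\chi_1,\dots,\chi_{t-1}$. Let $\mathbb Q$ be the law under which $\xi$ is uniform and the $\chi_t$ are standard normal, all independent. The density $d\mathbb P/d\mathbb Q$ is a product of $T$ factors $\exp(s\ip{\chi_t}U-s^2/2)$, each with conditional second moment $e^{s^2}$ under $\mathbb Q$. Therefore
\[
\EX_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=e^{Ts^2}\leq e^{k/1024}.
\]

Under $\mathbb Q$, the decision $x_t$ is independent of $\xi$. The blocks of $\xi$ are independent, centered and of norm $k^{-1/2}$, so Hoeffding's inequality \cite{Hoe} gives $\mathbb Q(\ip x\xi>\norm x/16)\leq e^{-k/512}$. Since $\EX_{\mathbb Q}e^{\norm{\chi_t}^2/4}=2^k$, we also have $\mathbb Q(\norm{\chi_t}>3\sqrt k)\leq e^{-k}$. By a union bound and the Cauchy--Schwarz inequality,
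\[
\mathbb P(\text{some round is not good for the $x$-player})\leq\big(2Te^{-k/512}e^{k/1024}\big)^{1/2}\leq\tfrac14.
\]
The same argument applies to the $y$-player.

\emph{Step 4: conclusion.} By Step 3 and \eqref{eq:far}, the error in round $T$ of each cycle is at least $0.99\,T\Delta$ with conditional probability at least $1/2$. This gives $\Eu\geq0.49\,T\Delta$, as required. It also shows that, almost surely, the error is at least $0.99\,T\Delta$ infinitely often. For a deterministic algorithm, any such realization is a fixed sequence of problems with the stated property.
\end{proof}

The same proof bounds the length of the transient. With $r_t$ constant, it shows that with probability at least $1/2$ the error stays at least $0.99\norm{\bar z}$ for $T$ rounds, although the equilibrium $\bar z$ does not move. By contrast, pooled players can read \eqref{eq:cancel} as an exact linear equation in $(\xi,\xi')$.

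\section{Online Algorithms}

We now show that neither the dimension requirement nor uncoupling can be dropped from the quadratic lower bound.

\begin{theorem}\label{thm:upper}\nm{Tracking in Low Dimension}
In the unconstrained setting of Section 2, with $d=n+m$,
\[
\Eu\leq\kappa\Delta\exp\big(C\sqrt{d\log d\,\log\kappa}\big),\qquad
\Ep\leq\kappa\Delta\exp\big(C\sqrt{\log d\,\log\kappa}\big).
\]
\hfill$\Box$
\end{theorem}

We reduce tracking to a finite localization problem, solve that problem with pooled gradients, and then simulate the solution without pooling. Arbitrary choices below are made by fixed measurable rules. For an exponent $p\in(0,1]$ to be chosen at the end, let
\begin{equation}\label{eq:params}
\phi(s)=\max\{s,0\}^p,\qquad M=(10d)^{2/p},\qquad \tau=\frac1{10^5\kappa M^3},\qquad \theta=\phi(20\tau).
\end{equation}
The function $\phi$ is nondecreasing, subadditive and positively homogeneous of degree $p$. Also $M\geq M^p=100d^2$ and $\theta\leq M^{-3p}<1/40$. Fix $\tau$-nets $\U_x$ and $\U_y$ of the unit balls of $\real^n$ and $\real^m$, contained in those balls and of sizes at most $(3/\tau)^n$ and $(3/\tau)^m$.

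\subsection{From Localization to Tracking}

\begin{definition}\nm{Localization}
An adversary, which does not see the seed, hides a point $(a,b)\in\U_x\times\U_y$. In each round the players choose $x_t$ and $y_t$ of norm at most $2$. The adversary then returns $g_t$ to the first player and $h_t$ to the second, each of norm at most $1$, such that
\begin{equation}\label{eq:loc}
\ell_t^x+\ell_t^y\geq\rho_t-9\tau,
\end{equation}
where
\[
\ell^x_t=\ip{g_t}{x_t-a},\qquad \ell^y_t=\ip{h_t}{y_t-b},\qquad \rho_t=\frac{\norm{(x_t,y_t)-(a,b)}^2}{5\kappa}.
\]
At the end each player outputs an estimate of norm at most $2$. An estimate is \emph{accurate} if it is within $1/4$ of that player's part of $(a,b)$, and the players \emph{succeed} if both estimates are accurate. \hfill$\Box$
\end{definition}

Our procedures are defined, and respect the norm bounds, for all replies in the unit balls, whether or not \eqref{eq:loc} holds.

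\begin{lemma}\label{lem:wrap}\nm{Reduction}
Suppose that an uncoupled procedure with $T_0$ rounds succeeds against every adversary with probability at least $1-\beta$, where $\beta=(20\kappa)^{-6}$. Then $\Eu\leq31\,T_0\Delta/\tau$. The same holds for pooled procedures and $\Ep$. \hfill$\Box$
\end{lemma}

\begin{proof}
Let $R=T_0\Delta/\tau$. The players keep a center $o=(o^x,o^y)$, initially $0$, each holding its own part. An \emph{epoch of radius $r\geq R$} runs the procedure once, with fresh randomness:
\begin{itemize}
\item When the procedure chooses $x$, the $x$-player plays $o^x+rx$. It projects its gradient onto the ball of radius $5\hat Lr$, and passes the result divided by $5\hat Lr$ to the procedure.
\item If $r=R$, it then subtracts from $o^x$ the difference between the gradient and its projection, multiplied by $\eta$.
\item At the end of the epoch it adds $r$ times its estimate to $o^x$.
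\end{itemize}
The $y$-player does the same. The second item provides recovery after a failure.

\emph{Centered epochs.} Call an epoch \emph{centered} if each part of $o$ starts within $r$ of the corresponding part of the equilibrium $\bar z_{t_0}$ of the preceding round. By induction over the rounds of such an epoch, $\norm{z_t-\bar z_t}\leq(3\sqrt2+\tau)r\leq5r$, the projections are inactive, and $o$ is constant.

Let $u_t=(\bar z_t-o)/r$, and let $(a,b)$ consist of the net points nearest to the parts of $u_{t_0}$. Then $\norm{u_t-(a,b)}\leq3\tau$ throughout the epoch. By \eqref{eq:onepoint}, the rescaled decision $z$ and reply $(g,h)$ satisfy
\[
\ip{(g,h)}{z-(a,b)}\geq\frac{\norm{z-u_t}^2}{5\kappa}-3\tau\geq\frac{\norm{z-(a,b)}^2-30\tau}{5\kappa}-3\tau,
\]
which implies \eqref{eq:loc}. So with conditional probability at least $1-\beta$, each part of the new center is within $(1/4+2\tau)r\leq r/2$ of the corresponding part of the latest equilibrium.

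\emph{The schedule.} Let $J=\lceil\log_2(100\kappa^2)\rceil$ and $R^*=2^JR$. A \emph{cycle} consists of $J$ epochs of radii $R^*,R^*/2,\dots,2R$, followed by $J2^J$ epochs of radius $R$. The players first play $0$ for a shared random number of rounds, uniform over one cycle length, and then repeat cycles forever.

\emph{A bound on every path.} Let $o_t$ be the center at the start of round $t$, and let $e_t=\norm{o_t-\bar z_{t-1}}$. An epoch of radius $r>R$ increases $e_t$ by at most $4r$, so the first $J$ epochs of a cycle increase it by at most $8R^*$.

In an epoch of radius $R$, the point $o_{t+1}$ differs from $z_t-\eta G_t(z_t)$ by three terms: $o_t-z_t$, the projected gradient times $\eta$, and possibly the final update. Their norms are at most $3R$, $4R$ and $3R$. By \eqref{eq:contract},
\[
e_{t+1}\leq\alpha(e_t+3R+\Delta)+10R\leq\alpha e_t+14R.
\]
Here $14R/(1-\alpha)\leq0.28R^*$ and $\alpha^{J2^J}\leq\exp(-50)$. A cycle that starts with the value $E$ therefore ends with a value at most $\exp(-50)(E+8R^*)+0.28R^*$. After a deterministic time, every cycle thus starts with $e_t\leq R^*$. Throughout such a cycle, $e_t\leq9R^*$ and $\norm{z_t-\bar z_t}\leq13R^*$.

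\emph{The expectation.} The first epoch of such a cycle is centered, and a successful centered epoch is followed within the cycle by a centered one. Given the initial delay, all epochs of the cycle are therefore centered except with probability $(J+J2^J)\beta\leq2^{-J}$. The delay places a given late round among the first $J$ epochs of its cycle with probability at most $2^{-J}$. Hence, for all large $t$,
\[
\EX\norm{z_t-\bar z_t}\leq5R+2\cdot2^{-J}\cdot13R^*=31R.\qedhere
\]
\end{proof}

\subsection{A Pooled Algorithm}

We record two facts for repeated use. The first is that, for any set of rounds,
\begin{equation}\label{eq:markov}
\begin{gathered}
\text{if $\phi(\rho_t)$ has average at most $5d\theta$, then}\\
\text{$\norm{(x_t,y_t)-(a,b)}\leq1/(16M)$ in at least $39/40$ of these rounds.}
\end{gathered}
\end{equation}
Indeed, by Markov's inequality the remaining fraction is at most $5d(20\tau\cdot1280\kappa M^2)^p\leq5dM^{-p}\leq1/40$.

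For the second, define the \emph{majority estimate} of a player to be any point of the unit ball within $1/8$ of more than half of its decisions, or $0$ if there is none. If more than half of the decisions are within $1/8$ of the player's hidden point, then the two majorities intersect, and the estimate is accurate.

The next lemma combines exponential weights with a variant of the centerpoint theorem. Set
\[
N_0=\lceil18d^3\theta^{-2}\log(3/\tau)\rceil.
\]

\begin{lemma}\label{lem:learn}\nm{A Balancing Rule}
Let $\U$ be a set of at most $(3/\tau)^d$ points in a space of dimension at most $d$, and let $N\geq N_0$. There is a deterministic rule for choosing $x_t\in\conv\U$ from $g_1,\dots,g_{t-1}$ with the following property. If $|\ip{g_t}{u-u'}|\leq4$ for all $t$ and all $u,u'\in\U$, then
\[
\frac1N\sum_{t=1}^N\phi(\ip{g_t}{x_t-u})\leq\frac dN\sum_{t=1}^N\phi(\ip{g_t}{u-x_t})+\theta\qquad\text{for all }u\in\U.
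\]
\hfill$\Box$
\end{lemma}

\begin{proof}
The function $\psi(s)=\phi(s)-d\phi(-s)$ is continuous and strictly increasing. We claim that for every distribution $\pi$ on $\U$ there is an $x\in\conv\U$ with $\EX_{u\sim\pi}\psi(\ip g{x-u})\leq0$ for all $g$.

For $g\neq0$, let $\zeta(g)$ be the unique solution of $\EX_\pi\psi(\zeta-\ip gu)=0$. It is positively homogeneous in $g$, and $\zeta(g)\leq\max_{u\in\U}\ip gu$. We need a point common to all the half-spaces $\{x:\ip gx\leq\zeta(g)\}$; such a point automatically lies in $\conv\U$.

Suppose that at most $d+1$ of these half-spaces have empty intersection. By Farkas' lemma and homogeneity, there are at most $d+1$ nonzero vectors $g^i$ with $\sum_ig^i=0$ and $\sum_i\zeta(g^i)<0$. For each $u$, the numbers $s_i=\zeta(g^i)-\ip{g^i}u$ then have negative sum. So at most $d$ of them are positive, and each is less than $\sum_i\max\{-s_i,0\}$. Subadditivity gives $\sum_i\phi(s_i)<d\sum_i\phi(-s_i)$, that is, $\sum_i\psi(s_i)<0$. This contradicts $\EX_\pi\psi(s_i)=0$. By Helly's theorem, every finite subfamily of the half-spaces has a common point. Those for the signed coordinate vectors have compact intersection, so the claim follows.

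Now run exponential weights on $\U$ with gains $\psi(\ip{g_t}{x_t-u})$, taking for $x_t$ the point that the claim provides for the current weights. The weighted gain in each round is at most $0$. The gains lie in $[-4d,4]$, an interval of length at most $6d$. For gains in an interval of length $1$, the regret of exponential weights is at most $\sqrt{(N/2)\log|\U|}$ \cite[Theorem 2.2]{CBL}. Hence the total gain of each $u$ is at most $6d\sqrt{(N/2)\log|\U|}\leq N\theta$.
\end{proof}

The \emph{pooled procedure} runs this rule on $\U_x\times\U_y$ for $N_0$ rounds, with each reply rounded to the nearest point of $\U_x\times\U_y$. It outputs the two majority estimates.

\begin{proposition}\label{prop:pool}\nm{Pooled Localization}
The pooled procedure succeeds against every adversary. \hfill$\Box$
\end{proposition}

\begin{proof}
Let $\ell_t$ be the value of $\ell^x_t+\ell^y_t$ for the rounded reply. Rounding changes this value by at most $4\tau$, so $\ell_t\geq\rho_t-13\tau$. It follows that $\phi(-\ell_t)\leq\theta$ and $\phi(\rho_t)\leq\phi(\ell_t)+\theta$. By Lemma \ref{lem:learn}, the average of $\phi(\rho_t)$ is at most $(d+2)\theta$, and \eqref{eq:markov} applies.
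\end{proof}

\subsection{An Uncoupled Algorithm}

To run the pooled procedure, the players need only exchange their rounded replies. This is not always possible: in a separable problem, neither player affects the other's gradient. We show that whenever a message fails to arrive, the players no longer need it.

We describe a \emph{transmission} from the $y$-player to the $x$-player; the other direction is symmetric. The message is a symbol of $\U_y\cup\{\mathsf{stop}\}$. The transmission consists of $Q$ batches of $SN$ rounds each, where
\begin{gather*}
S=\lceil(40dM)^d\rceil,\qquad Q=4\lceil d(4d)^d\log(2/\tau)\rceil,\\
N=\max\Big\{N_0,\ \Big\lceil2\theta^{-2}\log\big(18N_0QS(3/\tau)^{2d}/\beta\big)\Big\rceil\Big\}.
\end{gather*}
For each symbol and each batch, the seed supplies a fresh uniformly random partition of the batch into $S$ numbered classes of $N$ rounds.

\textbf{The receiver.} In each batch the receiver restarts the rule of Lemma \ref{lem:learn} on $\U_x$, with horizon $SN$. Its \emph{tests} are the sequences
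\[
\phi(\ip{g_t}{x_t-u}),\qquad \phi(\ip{g_t}{u-x_t}),\qquad \mathbf 1\{\norm{x_t-u}>1/8\},\qquad u\in\U_x.
\]
It \emph{flags} a symbol if, in some batch, the average of some test over some class of that symbol's partition differs from the batch average by more than $\theta$. It decodes a flagged symbol if there is one, and otherwise declares \emph{silence}. Its \emph{fallback estimate} is its majority estimate over the whole transmission.

\textbf{The sender.} The sender uses only the partitions of the symbol that it is sending. We write $\av$ for the average over a batch and $\av_j$ for the average over class $j$ of this partition. The sender keeps a convex body $K$, initially the ball of radius $2$, and does the following in each batch.
\begin{enumerate}
\item It finds a point $y^\circ$ and an origin-centered ellipsoid $E$ with $y^\circ+E\subseteq K\subseteq y^\circ+mE$. These exist by John's theorem.
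\item It chooses $y^1,\dots,y^S\in K$, with repetitions allowed, such that the sets $y^j+\frac1{16(M+1)}E$ cover $K$. The usual packing bound shows that $(1+32m(M+1))^m\leq S$ points suffice.
\item It plays $y^j$ in the rounds of class $j$, and then computes
\[
H(u)=\max_j\ \av_j\phi(\ip{h_t}{u-y^j}),\qquad q=\max_{u\in y^\circ+E/16}H(u).
\]
\item If $q\leq16d^2\theta$, the batch is \emph{quiet} and $K$ is unchanged. Otherwise $K$ is replaced by
\[
K'=\conv\{u\in K:H(u)\leq q/(2d)\},
\]
provided that $K'$ has nonempty interior.
\end{enumerate}
The sender's \emph{fallback estimate} is the point $y^\circ$ of the first quiet batch, or $0$ if there is none.

\begin{lemma}\label{lem:silence}\nm{Silence Localizes Both Players}
If the symbol that was sent is not flagged, then both fallback estimates are accurate. \hfill$\Box$
\end{lemma}

\begin{proof}
We show by induction that $K$ contains the ball of radius $\tau$ about $b$. This holds initially. Consider a batch at whose start it holds, and let $\nu=\av\phi(-\ell^x_t)$. Lemma \ref{lem:learn} gives $\av\phi(\ell_t^x)\leq d\nu+\theta$. Since the symbol is not flagged,
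\begin{equation}\label{eq:classes}
\av_j\phi(\ell^x_t)\leq d\nu+2\theta\qquad\text{and}\qquad \av_j\phi(-\ell^x_t)\geq\nu-\theta\qquad\text{for every }j.
\end{equation}

\emph{One class controls $\nu$.} The point $(Mb+y^\circ)/(M+1)$ belongs to $K$. By the covering property, there is a class $i$ for which
\[
v:=(M+1)y^i-Mb\ \in\ y^\circ+E/16.
\]
On this class $\ip{h_t}{v-y^i}=M\ell^y_t$, and hence
\begin{equation}\label{eq:special}
\av_i\phi(\ell^y_t)\leq M^{-p}H(v)\leq\frac q{100d^2}.
\end{equation}
By \eqref{eq:loc}, $-\ell_t^x\leq\ell^y_t+9\tau$. Combining this with \eqref{eq:classes} and \eqref{eq:special} gives
\begin{equation}\label{eq:nu}
\nu\leq\frac q{100d^2}+2\theta.
\end{equation}

\emph{The update keeps the ball.} Let $\norm{u-b}\leq\tau$. In every round, $\ip{h_t}{u-y_t}\leq\tau-\ell_t^y\leq\ell_t^x+10\tau$. By \eqref{eq:classes} and \eqref{eq:nu},
\[
H(u)\leq d\nu+3\theta\leq\frac q{100d}+4d\theta.
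\]
If the batch is not quiet, the right side is at most $q/(2d)$. So $K'$ contains the ball, which completes the induction.

\emph{Most batches are quiet.} Consider a batch that is not quiet. By Carath\'eodory's theorem, each $u\in K'$ is a convex combination of at most $m+1\leq d$ points $u_l$ with $H(u_l)\leq q/(2d)$. Since $\phi(\ip h{u-y})\leq\sum_l\phi(\ip h{u_l-y})$ for all $h$ and $y$, we get $H(u)\leq q/2$. Thus $K'$ misses the point of $y^\circ+E/16$ at which $H=q$.

Separate this point from $K'$ by a hyperplane. In coordinates where $y^\circ+E$ is the unit ball, the side away from $K'$ contains a ball of radius $1/4$ centered at distance $1/2$ from the origin. So $K\setminus K'$ contains a translate of $E/4$, and
\[
\vol K'\leq\big(1-(4m)^{-m}\big)\vol K.
\]
Since $K$ always contains a ball of radius $\tau$, at most $m(4m)^m\log(2/\tau)\leq Q/4$ batches are not quiet.

\emph{Quiet batches give accurate estimates.} In a quiet batch, \eqref{eq:special} and \eqref{eq:nu} give $\av_i\phi(\ell^y_t)\leq\theta$ and $\nu\leq3\theta$. By \eqref{eq:loc} and \eqref{eq:classes},
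\[
\av_i\phi(\rho_t)\leq\av_i\phi(\ell_t^x)+\av_i\phi(\ell_t^y)+\theta\leq(3d+4)\theta\leq5d\theta.
\]
So \eqref{eq:markov} applies to class $i$.

For the sender, this gives $\norm{y^i-b}\leq1/(16M)$, and therefore $\norm{v-b}=(M+1)\norm{y^i-b}\leq1/8$. The ellipsoid $E$ lies in the ball of radius $2$, so $\norm{v-y^\circ}\leq1/8$. Hence $y^\circ$ is accurate.

For the receiver, the test $\mathbf 1\{\norm{x_t-a}>1/8\}$ has average at most $1/40$ on class $i$. Its average on the batch is therefore at most $1/40+\theta\leq1/4$. At least $3/4$ of the batches are quiet, so at least $9/16$ of the receiver's decisions are within $1/8$ of $a$. Its majority estimate is accurate.
\end{proof}

The \emph{uncoupled procedure} has $N_0$ stages. In each stage, both players compute the next point of the pooled procedure from the rounded replies exchanged so far, and play their parts of it for one round. The $x$-player then transmits its rounded reply, and the $y$-player does the same. After the last stage, the $x$-player makes one more transmission, of an arbitrary net point. The following rules take precedence.
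\begin{itemize}
\item A player that declares silence stops, and outputs its fallback estimate from that transmission.
\item A player that decodes $\mathsf{stop}$ stops, and outputs its fallback estimate from the preceding transmission, in which it was the sender (or $0$ if there was none).
\item A player that has stopped never changes its output. It continues to take part in the transmissions, always sending $\mathsf{stop}$, and plays $0$ in the rounds between them.
\end{itemize}
A player that never stops outputs its estimate from the pooled procedure.

\begin{proposition}\label{prop:unc}\nm{Uncoupled Localization}
The uncoupled procedure has $N_0+(2N_0+1)QSN$ rounds, and succeeds against every adversary with probability at least $1-\beta$. \hfill$\Box$
\end{proposition}

\begin{proof}
Condition on the history before a transmission, which determines the symbol sent. The partitions of the other symbols influence no decision during the transmission, so they are independent of the tests. The tests take values in $[0,2]$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, the average of a given test over a given class of such a partition deviates from the batch average by more than $\theta$ with probability at most $2e^{-N\theta^2/2}$.

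There are at most $3N_0$ transmissions. Each has at most $(3/\tau)^d$ unsent symbols, $QS$ classes per symbol, and $3(3/\tau)^d$ tests. By the choice of $N$, with probability at least $1-\beta$ no unsent symbol is ever flagged. We work on this event. By Lemma \ref{lem:silence}, each transmission then either delivers its symbol, or ends in silence with both fallback estimates accurate.

Suppose that none of the first $2N_0$ transmissions ends in silence. Then the pooled procedure is simulated exactly, and its estimates are accurate by Proposition \ref{prop:pool}. If the last transmission ends in silence, the $y$-player outputs its fallback estimate instead, which is also accurate.

Otherwise, let the first silence occur in transmission $l\leq2N_0$. Its receiver stops with an accurate estimate, and sends $\mathsf{stop}$ in transmission $l+1$. If this symbol arrives, the other player outputs its fallback estimate from transmission $l$. If it does not, that player outputs its fallback estimate from transmission $l+1$. In both cases the estimate comes from a transmission that ended in silence, and so is accurate.
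\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
From \eqref{eq:params}, $\log\frac1{\kappa\tau}=O(p^{-1}\log d)$ and $\log\frac1\theta\leq p\log\kappa+O(\log d)$. It follows that
\begin{align*}
\log N_0&=O\big(p\log\kappa+p^{-1}\log d+\log\log(3\kappa)\big),\\
\log(QSN)&=O\big(p\log\kappa+p^{-1}d\log d+\log\log(3\kappa)\big).
\end{align*}
Apply Lemma \ref{lem:wrap} to Proposition \ref{prop:unc} with $p=\sqrt{d\log d/\log\kappa}$, and to Proposition \ref{prop:pool} with $p=\sqrt{\log d/\log\kappa}$. Since $\log\log(3\kappa)=O(\sqrt{\log\kappa})$, this gives the two bounds. If either value of $p$ exceeds $1$, the corresponding bound follows from $\Ep\leq\Eu\leq2\kappa^2\Delta$.
\end{proof}

\section{Discussion}

In the language of the charging market, Theorem \ref{thm:main} says that providers who price in at least $C\log\kappa$ regions and see only their own gradients cannot improve the primal-dual guarantee by more than a constant factor. This is a worst-case statement about the class in Assumption \ref{as:reg}. The hard problems have a coupling matrix that changes in every round, which a bound on the equilibrium drift permits. The constants are large, and the algorithms of Section 4 enumerate nets, so they establish what the feedback allows and are not meant for implementation.

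Several questions remain. We have not closed the factor $\log\log\kappa$ in the location of the threshold, and we have not determined the error when one player has few variables and the other has many. Our uncoupled upper bound needs the shared seed and does not cover active constraints. Our lower bounds for randomized algorithms need an environment that sees the current decisions, and we do not know whether they hold against sequences fixed in advance.

\end{document}
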